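\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rd}[1]{\lfloor #1\rfloor}

\title{Unions of Boxes Are Learnable with Queries\\ under Distributions of Low Cut Rank}
\author{Claude}
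\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A union of $s$ axis-parallel boxes in $[b]^n$ is the large-alphabet version of a formula in disjunctive normal form (DNF). Jackson's Harmonic Sieve learns such unions from membership queries under the uniform distribution, in polynomial time when $b$ is constant. Its refinement by At\i c\i{} and Servedio reaches time $\poly(n,\log b)$ only for boxes that constrain few coordinates. A box has a dense Fourier spectrum, but its cut rank is one in every local basis. We therefore search for heavy subspaces in place of heavy Fourier coefficients, and learn arbitrary unions of boxes to error $\eps$ in time $\poly(n,s,\log b,1/\eps)$ under every product distribution. The result extends to distributions of cut rank $r$, which include hidden Markov models with $r$ states and arbitrary transition and emission probabilities. If suffixes can be sampled given a prefix, the time is also polynomial in $r$, and decision trees are learned agnostically. If the distribution is unknown and only random examples are available, the time is $\poly(s,\log b)$ times the smaller of $(n/\eps)^{O(r)}$ and $(nr/\eps)^{O(\log n)}$. This is polynomial for fixed $r$, although learning the distribution itself contains the noisy parity problem already at $r=2$. With suffix sampling, logarithmic R\'enyi information of any fixed order $\alpha>1$ across the cuts suffices for polynomial time. For $\alpha\le1$, even constant information leaves the problem as hard as distribution-free learning of DNF.
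\end{abstract}

\section{Introduction}\label{sec:intro}

A box in $[b]^n=\{0,\dots,b-1\}^n$ is a product of $n$ intervals. For $b=2$ a union of $s$ boxes is an $s$-term formula in disjunctive normal form (DNF), and for large $b$ it is a set of $s$ threshold rules on numerical attributes. A learner with membership queries may evaluate the unknown union $f$ at points of its choice. It must then return a hypothesis that makes no further queries and agrees with $f$ on all but an $\eps$ fraction of a distribution $D$. A point has $n\log b$ bits, so an efficient learner runs in time $\poly(n,s,\log b,1/\eps)$.

We study the distributions for which such a learner exists. Two lines of work have stopped at the same obstacle, and a third suggests how to avoid it.

In the study of large alphabets, Jackson's Harmonic Sieve~\cite{jackson} solves the problem for the uniform distribution and constant $b$. At\i c\i{} and Servedio~\cite{atici} obtained time $\poly(n,\log b)$ for polynomially many boxes that each constrain $O(\log(n\log b)/\log\log(n\log b))$ coordinates. The case of unrestricted boxes was left open. The Fourier coefficients of an interval of length $b/2$ have $\ell_1$ norm $\Theta(\log b)$, and this factor is paid once for every constrained coordinate.

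In the study of dependent inputs, Heidari and Khardon~\cite{heidari} describe the extension of DNF learning beyond product distributions as a longstanding open problem. They solve it for tree-structured Bayesian networks whose conditional probabilities stay away from $0$ and $1$ and depend only weakly on the parent. They also show that without weak dependence a single literal can have exponential $\ell_1$ norm in their Fourier basis.

In the study of coalitional games, Katar~\cite{katar} measures a function by its cut rank, the rank of its table of values when the variables are divided into two groups. His starting point is that an invertible change of basis on each side leaves this rank unchanged. Sparsity has no such invariance, and his multiplicative games have exponentially many nonzero coefficients and cut rank two.

We apply this point of view both to the target and to the distribution. The indicator of a box is multiplicative, so it has rank one across every cut in every basis. A learner is thus free to choose a new basis at each cut from the data. For the distribution, rescaling the two sides by their marginals preserves the rank, and this bounds the number of basis functions that must be kept. The rank also bounds how often a model of an unknown distribution can be corrected.

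The paper establishes four results.
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item Unions of boxes (Theorem~\ref{thm:sieve}, Corollary~\ref{cor:classes}(a)). Unions and majorities of $s$ arbitrary boxes are learnable in time $\poly(n,s,\log b,1/\eps)$ under every product distribution. The uniform case settles the problem left by~\cite{jackson,atici}.
\item Dependent inputs (Theorem~\ref{thm:learn}, Corollary~\ref{cor:classes}(b,c)). The same holds, with a factor $\poly(r)$, under every distribution of cut rank $r$ whose suffixes can be resampled. Decision trees are learned agnostically. For tree-structured networks this removes both conditions of~\cite{heidari}.
\item Unknown distributions (Theorem~\ref{thm:unknown}). With ordinary examples and membership queries alone, the time is polynomial for every fixed cut rank and quasi-polynomial for polynomial cut rank. To our knowledge both bounds are new even for Boolean DNF.
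\item R\'enyi orders (Theorem~\ref{thm:learn}, Proposition~\ref{prop:shannon}). In item 2 the rank bound can be weakened to a bound on R\'enyi information of any order above one. An extension to order one would give distribution-free learning of DNF.
\end{enumerate}

Sections~\ref{sec:related} and~\ref{sec:setup} cover earlier work and definitions. Section~\ref{sec:sieve} constructs the basic subroutine, Section~\ref{sec:learn} turns it into a learner, and Section~\ref{sec:unknown} removes the need for resampling. Section~\ref{sec:renyi} gives the hardness result, and Sections~\ref{sec:open} and~\ref{sec:discussion} describe what remains open. The two constructions used in Section~\ref{sec:unknown} are given in Appendix~\ref{app:proofs}.

\section{Related work}\label{sec:related}

\subsection{Unions of boxes}
Beimel and Kushilevitz~\cite{beimel} learn unions of boxes exactly when the boxes are disjoint, have constant dimension or number $O(\log n)$. Besides the result quoted above, At\i c\i{} and Servedio~\cite{atici} handle polylogarithmically many boxes of dimension slightly below $\log^2(n\log b)$. Corollary~\ref{cor:classes}(a) allows polynomially many overlapping boxes of any dimension.

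\subsection{DNF and decision trees}
The Harmonic Sieve combines boosting with the search for heavy Fourier coefficients of Kushilevitz and Mansour~\cite{km}. Feldman~\cite{feldman} gives a simpler learner for product distributions with bounded biases. Gopalan, Kalai and Klivans~\cite{gkk} learn decision trees agnostically under the uniform distribution. A recent preprint~\cite{agnostic} treats agnostic learning of DNF with queries, a guarantee that we prove only for decision trees. Awasthi, Feldman and Kanade~\cite{afk} learn sparse polynomials under log-Lipschitz distributions. Our distributions may have zeros and deterministic dependencies. Under arbitrary distributions, queries do not help to learn DNF if one-way functions exist~\cite{ak}, and learning without queries is hard if suitable local pseudorandom generators exist~\cite{dv}. Quasi-polynomial time is known when all terms have equal length~\cite{alman}.

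\subsection{Sequential low-rank compression}
Keeping a dominant subspace while moving a cut along a chain is the method of the tensor-train decomposition~\cite{oseledets}, of matrix product state tomography~\cite{cramer} and of its agnostic version~\cite{bakshi}. These methods work in a tensor product of Hilbert spaces, which corresponds to a product distribution. Theorem~\ref{thm:sieve} carries the sweep over to classical queries and dependent coordinates. Drawing several suffixes for one prefix follows~\cite{km,heidari}. Our boosting step is that of Kalai and Kanade~\cite{kk}, with a different potential.

\subsection{Models of a distribution}
Low-rank distributions can be learned from conditional queries~\cite{liu}, but learning them from examples contains the noisy parity problem~\cite{kearns}. Blanc, Lange, Strassle and Tan~\cite{blanc} lift learners to certain mixtures without learning the mixture. Section~\ref{sec:unknown} has the same aim for a different class. Proposition~\ref{prop:automaton} combines state merging~\cite{ron} with the extraction of distinguishing tests from counterexamples~\cite{angluin,rivest}, and counts corrections by a rank argument as in~\cite{jiang}. The reweighting in Proposition~\ref{prop:tree} is in the spirit of the dense model theorem~\cite{rttv}.

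\section{Setting and notation}\label{sec:setup}

Let $n\ge2$ and $X=X_1\times\cdots\times X_n$ with nonempty $X_j\subseteq[b]$. Cut $k$ divides a point into a prefix $x\in X_{\le k}$ and a suffix $y\in X_{>k}$. For a distribution $D$ on $X$, the \emph{unfolding} at cut $k$ is the matrix $(D(x,y))_{x,y}$. The \emph{cut rank} $\chi(D)$ is the largest rank of these matrices. With the marginals $D_{\le k}$ and $D_{>k}$, put
\[
K_k(x,y)=\frac{D(x,y)}{D_{\le k}(x)D_{>k}(y)},\qquad I_\alpha(D)=\max_k\frac1{\alpha-1}\ln\E_D K_k^{\alpha-1},
\]
where $0/0=0$. The limit $I_1(D)$ is the largest Shannon mutual information across a cut. Each term of the maximum is a R\'enyi divergence, so it is nondecreasing in $\alpha$ and does not increase when coordinates are discarded~\cite{renyi}.

\begin{lemma}[Rank and information]\label{lem:rank}
Let $D$ be a distribution on $X$.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
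\item $I_2(D)\le\ln\chi(D)$.
\item If $\alpha>1$ and $I_\alpha(D)\le\ln r$, then $D\bigl(K_k>r\zeta^{-1/(\alpha-1)}\bigr)\le\zeta$ for all $k$ and $\zeta>0$.
\item Applying a map to each coordinate separately does not increase $\chi(D)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Delete the zero rows and columns and set $Q(x,y)=D(x,y)/\sqrt{D_{\le k}(x)D_{>k}(y)}$. This multiplies the unfolding by an invertible matrix on each side, so the rank is unchanged. By the Cauchy--Schwarz inequality,
\[
v^\top Qw=\E_D\bigl[v(x)D_{\le k}(x)^{-1/2}\,w(y)D_{>k}(y)^{-1/2}\bigr]\le\|v\|\|w\|.
\]
All singular values of $Q$ are thus at most one, and $\E_DK_k=\|Q\|_F^2\le\chi(D)$. (ii) Apply Markov's inequality to $K_k^{\alpha-1}$. (iii) The new unfolding is obtained by summing groups of rows and groups of columns.
\end{proof}

A \emph{step product} is a function $T(x)=\prod_jt_j(x_j)$ in which each $t_j:X_j\to[-1,1]$ changes its value at most twice. The class $\C_s$ consists of the functions $f:X\to\{-1,1\}$ for which there are step products $T_i$ and real numbers $a_i$ with
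\begin{equation}\label{eq:class}
F=\sum_{i=1}^sa_iT_i,\qquad\sum_i|a_i|\le s,\qquad fF\ge1\text{ on }X.
\end{equation}
A union of boxes $B_1,\dots,B_s$ lies in $\C_{2s+1}$, with $F=2\sum_i\one_{B_i}-1$. Majorities of $s$ boxes, or of $s$ parities of interval conditions on distinct coordinates, lie in $\C_{O(s)}$. A decision tree has tests $x_j\le\theta$ and leaves labelled $\pm1$, so a tree with $s$ leaves is a signed sum of at most $s$ boxes. We write $\err(h)=D(h\ne f)$.

Every learner below has membership queries to $f$ and independent examples from $D$. A \emph{resampler} is an additional oracle that takes a prefix $x$ of positive probability and returns an independent suffix from $D(\cdot\mid x)$. An autoregressive model is a resampler for its own distribution.

All estimates are averages of bounded variables over fresh samples, and their number is bounded in advance. By Hoeffding's inequality and a union bound, they all have the stated accuracy with probability $1-\delta$. We argue on this event and omit factors $\poly(\log(1/\delta))$. Exponents may depend on $\alpha$. Table~\ref{tab:notation} collects the symbols.

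\begin{table}[t]
\centering\small
\caption{Notation.}\label{tab:notation}
\begin{tabular}{@{}ll@{}}
\toprule
symbol & meaning\\
\midrule
$n$, $b$, $s$ & number of coordinates, alphabet size, size of the target\\
$\chi(D)$, $I_\alpha(D)$ & largest rank and largest R\'enyi information over the cuts\\
$K_k$ & ratio of $D$ to the product of its two marginals at cut $k$\\
$\C_s$ & thresholds of step products, Eq.~\eqref{eq:class}\\
$q$, $\rd x$ & number of cells per coordinate, rounding to the grid (Lemma~\ref{lem:grid})\\
$\nu$ & model of an unknown distribution (Section~\ref{sec:unknown})\\
\bottomrule
\end{tabular}
\end{table}

\begin{lemma}[Grid]\label{lem:grid}
From $\poly(n,s,1/\beta)$ examples one can partition each $X_j$ into at most $q=\poly(n,s,1/\beta)$ intervals, called cells, with the following property. Let $\rd x$ replace each coordinate of $x$ by the least element of its cell. For any step products $T_1,\dots,T_s$, the probability that $T_i(x)\ne T_i(\rd x)$ for some $i$ is at most $\beta$.
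\end{lemma}
\begin{proof}
Make each sampled value a cell, and each maximal run of unsampled values another. A run has empirical mass zero. By the Dvoretzky--Kiefer--Wolfowitz inequality, polynomially many examples ensure that every run has probability at most $\beta/(2ns)$. Each of the $ns$ factors is nonconstant on at most two cells, and these cells are runs.
\end{proof}

A \emph{cell product} is a function $\prod_jt_j(x_j)$ in which each $t_j:X_j\to[-1,1]$ is constant on cells. If $T$ is a step product, then $T(\rd x)$ is a cell product.

\section{The rank sieve}\label{sec:sieve}

The following theorem replaces the search for heavy Fourier coefficients. It finds one small feature space that accounts for the correlation of $g$ with every cell product.

\begin{theorem}[Rank sieve]\label{thm:sieve}
Fix $\alpha>1$ and let $I_\alpha(D)\le\ln r$. Suppose that we are given a resampler, partitions into at most $q$ cells, query access to $g:X\to[-1,1]$ and $\gamma\in(0,1)$. In time $\poly(n,q,r,1/\gamma,\log b)$ one can construct a map $u:X\to\R^m$ such that:
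\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
\item $u$ is polynomially bounded, is computable in polynomial time without oracles, and satisfies $\E_D[uu^\top]\preceq I$;
\item for every cell product $T$ there is $w\in\R^m$ with $\|w\|\le2$ and $\bigl|\E_D[gT]-\ip w{\E_D[gu]}\bigr|\le\gamma/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Set
\[
\tau=\frac\gamma{2n},\quad\zeta=\frac{\tau^2}{36q},\quad R=r\zeta^{-1/(\alpha-1)},\quad m=\Bigl\lceil\frac{324R}{\tau^2}\Bigr\rceil,\quad d=qm,\quad\Lambda=\frac{6\sqrt m}\tau,\quad\lambda=\frac1{2qn}.
\]
For $k=n,\dots,0$ we construct $u_k:X_{>k}\to\R^m$ with
\begin{equation}\label{eq:inv}
\|u_k\|\le\Lambda\text{ pointwise},\qquad\E[u_ku_k^\top]\preceq I,
\end{equation}
and output $u=u_0$. The map $u_n$ is a constant unit vector.

\emph{Construction.} Given $u_{k+1}$, write a suffix at cut $k$ as $y=(y_1,y')$. Put $z(y)=e_c\otimes u_{k+1}(y')\in\R^d$, where $c$ is the cell of $y_1$ and $e_c\in\R^q$ is a standard basis vector. Let $\Sigma=\E[zz^\top]$, take an empirical second moment $\hat\Sigma$ within $\lambda$ of it in spectral norm, and set
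\[
B=\hat\Sigma+\lambda I,\qquad\tilde z=B^{-1/2}z.
\]
Then $\Sigma\preceq B\preceq\Sigma+2\lambda I$ and $B\succeq\lambda I$. Hence $\E[\tilde z\tilde z^\top]\preceq I$ and $\|\tilde z\|\le\Lambda/\sqrt\lambda$.

Draw $x$ from $D_{\le k}$, resample $d$ suffixes $y^{(1)},\dots,y^{(d)}$ given $x$, and define
\[
\hat\psi=\frac1d\sum_{i=1}^dg(x,y^{(i)})\,\tilde z(y^{(i)}),\qquad G=\E\bigl[\hat\psi\hat\psi^\top/\|\hat\psi\|\bigr].
\]
Average independent copies to obtain $\hat G$ within $1/m$ of $G$ in spectral norm. Let the rows of $P\in\R^{m\times d}$ be orthonormal eigenvectors for the $m$ largest eigenvalues of $\hat G$. Set $u_k=P\tilde z$ where $\|P\tilde z\|\le\Lambda$, and $u_k=0$ elsewhere. This satisfies~\eqref{eq:inv}. Evaluating $u_0$ takes $n$ matrix--vector products and norm comparisons, which proves (i).

\emph{The discarded directions.} Let $\psi(x)=\E[g\tilde z\mid x]$, and write $\psi=\psi_1+\psi_2$ for the contributions of the events $K_k\le R$ and $K_k>R$. For a unit vector $v$, the Cauchy--Schwarz inequality under $D_{>k}$ gives
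\[
\ip v{\psi_1(x)}^2\le\Bigl(\sum_yD_{>k}(y)K_k(x,y)^2\,\one[K_k\le R]\Bigr)\E\ip v{\tilde z}^2\le R,
\]
because $\sum_yD_{>k}(y)K_k(x,y)=1$. By Lemma~\ref{lem:rank}(ii) and $\E\|\tilde z\|^2\le d$ we have $\E\|\psi_2\|\le\sqrt{d\zeta}$. The suffixes are conditionally independent, so $\E\|\hat\psi-\psi(x)\|^2\le1$. Therefore
\[
L:=\operatorname{tr}G=\E\|\hat\psi\|\le\sqrt R+\sqrt{d\zeta}+1.
\]
Let $Pv=0$ and $\|v\|\le2$. All eigenvalues of $G$ after the first $m$ are at most $L/m$, so Weyl's inequality gives $v^\top Gv\le4(L+2)/m$. By Jensen's inequality and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:discard}
\E|\ip v{\psi(x)}|\le\E|\ip v{\hat\psi}|\le\sqrt{L\,v^\top Gv}\le\frac{2(L+1)}{\sqrt m}\le6\sqrt{R/m}+2\sqrt{q\zeta}\le\frac{2\tau}3 .
\end{equation}

\emph{Following a product.} Fix $T=\prod_jt_j$ and regard each $t_j$ as a vector in $[-1,1]^q$. Put $w_n=u_n$ and, with the matrices of step $k$,
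\[
\tilde w=B^{1/2}(t_{k+1}\otimes w_{k+1}),\qquad w_k=P\tilde w.
\]
Then $\ip{\tilde w}{\tilde z(y)}=t_{k+1}(y_1)\ip{w_{k+1}}{u_{k+1}(y')}$, and
\[
\|w_k\|^2\le\|\tilde w\|^2\le\E\bigl[t_{k+1}^2\ip{w_{k+1}}{u_{k+1}}^2\bigr]+2\lambda q\|w_{k+1}\|^2\le(1+1/n)\|w_{k+1}\|^2 .
\]
All these vectors thus have norm at most $\sqrt e<2$. Let $T_{\le k}=\prod_{j\le k}t_j$ and $S_k=\E[g\,T_{\le k}\ip{w_k}{u_k}]$. With $v=(I-P^\top P)\tilde w$,
\[
S_{k+1}-S_k=\E\bigl[T_{\le k}(x)\ip v{\psi(x)}\bigr]+\E\bigl[g\,T_{\le k}\ip{w_k}{P\tilde z}\,\one[\|P\tilde z\|>\Lambda]\bigr].
\]
The first term has absolute value at most $2\tau/3$ by~\eqref{eq:discard}. In the second, $\ip{w_k}{P\tilde z}$ has $L^2$ norm at most $2$ and the event has probability at most $m/\Lambda^2=\tau^2/36$. Its absolute value is therefore at most $\tau/3$. Hence $|S_n-S_0|\le n\tau=\gamma/2$. Since $S_n=\E[gT]$ and $S_0=\ip{w_0}{\E[gu]}$, this proves (ii).
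\end{proof}

\begin{remark}[Precision]
We treat eigendecompositions as exact, but finite precision suffices. Each step applies the matrix $PB^{-1/2}$, of norm at most $\lambda^{-1/2}$, to a vector of norm at most $\Lambda$. Rounding this matrix and shrinking it slightly preserves~\eqref{eq:inv} and adds an arbitrarily small inverse polynomial to $|S_{k+1}-S_k|$. The next step starts from the rounded features, so these errors only add.
\end{remark}

\section{Learning with a resampler}\label{sec:learn}

\begin{theorem}[Polynomial-time learning]\label{thm:learn}
Fix $\alpha>1$. Let $I_\alpha(D)\le\ln r$, which holds for $\alpha=2$ if $\chi(D)\le r$. Given a resampler and membership queries to $f:X\to\{-1,1\}$, one can find in time $\poly(n,s,r,1/\eps,\log b)$ a hypothesis $h$ such that:
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
\item if $f\in\C_s$, then $\err(h)\le\eps$;
\item for arbitrary $f$, $\err(h)\le\err(c)+\eps$ for every decision tree $c$ with at most $s$ leaves.
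\end{enumerate}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:grid} with $\beta=\eps/(8s)$ and put $\gamma=\eps/(4s)$. We update a real function $H$, starting from $H=0$, and use the convention $\sgn0=1$. Let
\[
\omega=\min\{1,\max\{0,1-fH\}\},\qquad g=\omega f .
\]
One membership query evaluates $g$, and $\omega=1$ wherever $\sgn H\ne f$. Call $H$ \emph{bad} if $\sgn H$ violates (i) or (ii) with $\eps/2$ in place of $\eps$. We claim that for bad $H$,
\begin{equation}\label{eq:weak}
|\E[gT]|\ge\gamma\text{ for some cell product }T,\qquad\text{or}\qquad\E[-g\sgn H]\ge\gamma .
\end{equation}

If (i) is violated, then $\E\omega>\eps/2$. Take $F$ from~\eqref{eq:class} and let $F'(x)=F(\rd x)$. We have $fF'\ge1$ outside a set of probability $\beta$, and $fF'\ge-s$ everywhere. Hence $\E[gF']\ge\E\omega-(s+1)\beta\ge\eps/4$, and one of the products in $F'$ satisfies~\eqref{eq:weak}.

If (ii) is violated by $c$, let $c'(x)=c(\rd x)$. Pointwise $g(c'-\sgn H)\ge f(c'-\sgn H)$, since the right-hand side is nonpositive wherever $\omega<1$. Thus
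\[
\E[g(c'-\sgn H)]\ge2\bigl(\err(\sgn H)-\err(c')\bigr)\ge\eps-2\beta\ge\eps/2 .
\]
Either $\E[-g\sgn H]\ge\eps/4$ or $\E[gc']\ge\eps/4$. As $c'$ is a signed sum of at most $s$ cell products, the claim follows.

In each round, run Theorem~\ref{thm:sieve} on $g$ and estimate $\mu=\E[gu]$ by $\hat\mu$ to within $\gamma/16$. Let $h_1=\ip{\hat\mu}u/\|\hat\mu\|$ and $h_2=-\sgn H$. Both have second moment at most one. In the first case of~\eqref{eq:weak} we have $\|\mu\|\ge\gamma/4$, and so $\E[gh_1]\ge\gamma/8$. Estimate both correlations $\E[gh_i]$ to within $\gamma/32$, choose the larger, and add $\gamma h_i/16$ to $H$. If $H$ was bad, the chosen function has $\E[gh_i]\ge\gamma/16$.

Define $\phi(t)=\frac12-t$ for $t\le0$, $\phi(t)=\frac12(1-t)^2$ for $0\le t\le1$ and $\phi(t)=0$ for $t\ge1$. Then $\phi'$ is $1$-Lipschitz and $\omega=-\phi'(fH)$. An update of a bad $H$ therefore lowers $\E\phi(fH)$ by at least $(\gamma/16)^2/2$. This potential starts at $1/2$ and is nonnegative, so one of the first $\lfloor256/\gamma^2\rfloor+1$ iterates is not bad. Estimate the errors of their signs to within $\eps/4$ and return the best. Each round adds polynomially many gates to a circuit for $H$, and this circuit makes no queries.
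\end{proof}

\begin{corollary}\label{cor:classes}
Both guarantees of Theorem~\ref{thm:learn} can be achieved in polynomial time, with no additional oracle, in the following cases.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=1pt]
\item \emph{Product distributions.} $D$ is an unknown product distribution on $[b]^n$. In particular, unions of $s$ boxes are learnable under the uniform distribution in time $\poly(n,s,\log b,1/\eps)$.
\item \emph{Hidden Markov models.} $D$ is given explicitly as a hidden Markov model, whose parameters may vary with the position. The time is also polynomial in the size of the model.
\item \emph{Trees.} $D$ is an unknown tree-structured Bayesian network on $\{0,1\}^n$ with arbitrary conditional probabilities.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Here $\chi(D)=1$, and the suffix of a fresh example serves as a resample. (b) Conditioning on the hidden state at a cut makes the two sides independent, so $\chi(D)$ is at most the number of states. Forward filtering gives a resampler.

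(c) From polynomially many samples of a tree-structured distribution, the Chow--Liu algorithm returns a tree-structured distribution within total variation distance $\eps/4$~\cite{chowliu}. It suffices to learn to accuracy $\eps/2$ under this explicit distribution. Order its vertices by depth-first preorder, visiting the largest subtree of each vertex last. At any cut, the two sides are independent given the visited vertices that have an unvisited child. Apart from the current vertex, these are ancestors at which the search has entered a subtree of at most half the size. There are thus at most $1+\log_2n$ of them, and the cut rank is at most $2n$. Ancestral sampling gives a resampler.
\end{proof}

\section{Unknown distributions}\label{sec:unknown}

We now keep only the two standard oracles, membership queries and random examples.

\begin{theorem}[Learning without a resampler]\label{thm:unknown}
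Let $D$ be unknown. The class $\C_s$ is learnable to error $\eps$ from membership queries and examples
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
\item in time $\poly(s,\log b)\,(n/\eps)^{O(r)}$ if $\chi(D)\le r$;
\item in time $\poly(s,\log b)\,(nr/\eps)^{O(\log n)}$ if $I_\alpha(D)\le\ln r$ for a fixed $\alpha>1$, and in particular if $\chi(D)\le r$.
\end{enumerate}
\end{theorem}

One cannot expect to prove this by learning $D$ first. The distribution $2^{-n}\bigl(1+\frac12(-1)^{\sum_{j\in S}x_j}\bigr)$ has cut rank at most two, and recovering it is the noisy parity problem~\cite{kearns}. Concatenating many independent distributions of this form keeps the cut rank at most two and gives a distribution that is almost singular to the uniform one.

Instead, we keep a model $\nu$ that may be far from $D$, and correct it only when a hypothesis learned under $\nu$ fails under $D$. A \emph{$(\sigma,\eps)$-refutation} of $\nu$ is a set $E$, given by a membership test, with
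\[
\nu(E)\le\sigma,\qquad D(E)>\eps .
\]
A \emph{modelling procedure} has examples from $D$. It holds a model, provides a resampler for it, and updates the model whenever it receives a refutation. Refutations may be chosen adaptively. In the next two statements a membership test counts as one step.

\begin{proposition}[Automaton models]\label{prop:automaton}
Let $\chi(D)\le r$ and $|X_j|\le q$ for all $j$. For some $M=(n/\eps)^{O(r)}$ there is a modelling procedure that can receive at most $M$ successive $(\eps/2,\eps)$-refutations. Its models have $\chi(\nu)\le M$, and each operation takes time $\poly(M,q,\log b)$.
\end{proposition}

\begin{proposition}[Recursive models]\label{prop:tree}
Fix $\alpha>1$ and let $I_\alpha(D)\le\ln r$. For some $M=(nr/\eps)^{O(\log n)}$ there is a modelling procedure that can receive at most $M$ successive $(\eps/(27n),\eps)$-refutations. Its models have $I_2(\nu)\le\ln M$, and each operation takes expected time $\poly(M,\log b)$.
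\end{proposition}

The first procedure merges prefixes that the known tests cannot distinguish. Every refutation yields a new test that separates two vectors in the row space of an unfolding, and that space has dimension at most $r$. The second procedure reweights the product of two models for the halves of an interval. When reweighting fails, it extracts a refutation for one half. The proofs are in Appendices~\ref{app:automaton} and~\ref{app:tree}.

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
Suppose that a modelling procedure for $(\sigma,\eps/3)$-refutations is available. Run Theorem~\ref{thm:learn}(i) under its current model with accuracy $\sigma$, and let $E=\{h\ne f\}$. Membership in $E$ is tested with one evaluation of $h$ and one query. Estimate $D(E)$ to within $\eps/6$. If the estimate is at most $\eps/2$, return $h$, whose error is at most $2\eps/3$. Otherwise $E$ is a $(\sigma,\eps/3)$-refutation, so we pass it to the procedure and repeat.

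There are at most $M+1$ rounds. Every hypothesis has size $\poly(n,s,M,1/\sigma,\log b)$ and calls neither the model nor earlier hypotheses. The cost of a membership test therefore does not grow from round to round. With Proposition~\ref{prop:tree} this proves (ii).

For (i), first apply Lemma~\ref{lem:grid} with $\beta=\eps/3$. Then $f(x)=f(\rd x)$ with probability at least $1-\eps/3$, since $f=\sgn F$. The restriction of $f$ to the grid lies in $\C_s$, and the law of $\rd x$ has cut rank at most $r$ by Lemma~\ref{lem:rank}(iii). Run the loop on the grid with Proposition~\ref{prop:automaton} and return $x\mapsto h(\rd x)$.
\end{proof}

\section{R\'enyi orders at most one}\label{sec:renyi}

Katar~\cite{katar} finds that his entropy bounds change character at order one. Learnability has a threshold at the same order. Since $I_\alpha\le I_1$ for $\alpha\le1$, it suffices to consider Shannon information.

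\begin{proposition}[Shannon information does not suffice]\label{prop:shannon}
Suppose that DNF is learnable in polynomial time, from membership queries and a resampler, under every Boolean distribution with $I_1(D)\le1$. Then DNF is learnable in polynomial time, from membership queries and examples, under every distribution.
\end{proposition}
\begin{proof}
Let $f$ be an $s$-term DNF on $\{0,1\}^n$ and let $P$ be any distribution. Take $\kappa=n+s+\lceil1/\eps\rceil+\kappa_0$ for a large constant $\kappa_0$, and put $L=\kappa^2$. Let $Z:\{0,1\}^\kappa\to\{0,1\}^n$ be a table of independent examples from $P$.

The distribution $D_Z$ consists of $L$ independent consecutive blocks. A block equals $(1,a,Z(a))$ for a uniform address $a$ with probability $1/L$, and is zero otherwise. A cut splits at most one block. For every $Z$, the information $I_1(D_Z)$ is thus at most the entropy of a block, which is at most $(1+\ln L+\kappa\ln2)/L\le1$.

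Let $f^*$ be true when some block $(1,a,x)$ has $f(x)$ true. This is a DNF with $Ls$ terms, and a query to it takes at most $L$ queries to $f$. We simulate the resampler exactly by drawing each entry of $Z$ when it is first needed. Run the assumed learner with accuracy and failure probability $\eps$. Its hypothesis $h$ has expected error at most $2\eps$ under $D_Z$.

Exactly one block is nonzero with probability at least $1/e$, so the expected error conditional on this event is at most $2e\eps$. Choose a block and an address $a$ uniformly. Let $h'(x)$ be the value of $h$ when this block is $(1,a,x)$ and all others are zero. Only $\poly(\kappa)$ entries of $Z$ were drawn, and every other entry has law $P$ independently of $h$. The expected error of $h'$ under $P$ is therefore at most $2e\eps+\poly(\kappa)2^{-\kappa}\le7\eps$. Markov's inequality, repetition and validation complete the proof.
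\end{proof}

\section{Open problems}\label{sec:open}

\begin{problem}[Polynomial dependence on the rank]
Is $\C_s$ learnable in time $\poly(n,s,r,1/\eps,\log b)$ from membership queries and examples under every unknown distribution with $\chi(D)\le r$?
\end{problem}

\begin{problem}[Agnostic learning without a resampler]
Does Theorem~\ref{thm:learn}(ii) hold for unknown distributions of constant cut rank? A refutation exposes the errors of the current hypothesis, but it does not show whether the best tree is still accurate under the model.
\end{problem}

\begin{problem}[Unknown order]
Is DNF learnable in polynomial time with membership queries when $D$ has constant cut rank in some unknown order of the coordinates?
\end{problem}

\section{Discussion}\label{sec:discussion}

\subsection{What the rank replaces}
The Fourier method keeps few coefficients because their squares have a bounded sum. It then needs the target to correlate with a single character, and this is where large alphabets and dependent inputs cause losses. The rank sieve keeps few directions because a trace is bounded. It uses only that multiplication by one factor of a box does not increase an $L^2$ norm. That property holds under every distribution and for any number of constrained coordinates.

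\subsection{Limitations}
The hypotheses are circuits and need not be unions of boxes. The polynomial exponents are large, and we have run no experiments. Except in Corollary~\ref{cor:classes}(c), the coordinates must be given in an order with small rank or information. For unknown distributions of polynomial rank we obtain only quasi-polynomial time. Proposition~\ref{prop:shannon} is a reduction, and it gives a lower bound only under assumptions such as those of~\cite{ak,dv}.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proposition~\ref{prop:automaton}}\label{app:automaton}

We use the following consequence of comparing volumes. In a normed space of dimension at most $r$, a ball of radius $\rho$ contains at most $(1+2\rho/\eta)^r$ points with pairwise distances at least $\eta$. Let $\mathcal N_k$ be the row space of the unfolding of $D$ at cut $k$, with the $\ell_1$ norm. It has dimension at most $r$. It contains the law of the suffix conditional on any event of positive probability that is determined by the prefix. Put
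\[
\theta=\frac\eps{16n},\qquad\eta=\frac\theta8,\qquad S=\lceil(1+2/\eta)^r\rceil,\qquad\kappa=\frac\theta{3nq(S+1)} .
\]
The procedure stores lists $W_1,\dots,W_n$ of tests $v:X_{>k}\to\{0,1\}$, which are initially empty.

\emph{Building a model.} We construct a deterministic automaton layer by layer, with one state in layer $0$ and at most $S+1$ in each later layer. Let $a_k(x)$ be the state after $k$ symbols. Suppose that layer $k-1$ is built, and consider the pair $e_k(x)=(a_{k-1}(x),x_k)$. Write $\pi(e)$ for the probability of a pair under $D$, and $N_e\in\mathcal N_k$ for the law of the suffix given that pair. Define $\pi(a)$ and $N_a$ for a state $a$ in the same way.

Compute empirical frequencies $\hat\pi(e)$ within $\kappa$ of $\pi(e)$. Call $e$ \emph{heavy} if $\hat\pi(e)\ge2\kappa$. Heavy pairs have probability at least $\kappa$, so $N_e$ can be sampled by rejection. The other pairs have total probability at most $\theta$, and we send them all to one special state.

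For each heavy pair, estimate its profile $(\ip{N_e}v)_{v\in W_k}$ to within $\eta$ in the maximum norm. Choose a maximal set of heavy pairs whose estimated profiles are more than $3\eta$ apart, and make each of them a state of layer $k$. Send every heavy pair to a chosen pair within distance $3\eta$, and every chosen pair to itself. The laws of the chosen pairs are more than $\eta$ apart in $\ell_1$, so there are at most $S$ of them.

Two heavy pairs sent to the same state $a$ have true profiles within $8\eta=\theta$, and $N_a$ is a mixture of the laws of such pairs. Hence, if a heavy pair $e$ is sent to $a$,
\begin{equation}\label{eq:merge}
|\ip{N_e-N_a}v|\le\theta\qquad\text{for all }v\in W_k .
\end{equation}

The model $\nu$ runs this automaton and emits symbol $c$ in state $a$ with probability $\hat\pi(a,c)/\sum_{c'}\hat\pi(a,c')$. The emission law is arbitrary if the denominator vanishes. This model has cut rank at most $S+1$, and running it from the state of a prefix gives a resampler.

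Let $\nu^*$ be the same automaton with emission probabilities $\pi(a,c)/\pi(a)$. By induction on $k$, the pair $e_k$ has the same law under $\nu^*$ as under $D$. In each layer, the total variation distance between the two emission laws, averaged over $a\sim\pi$, is at most $\sum_e|\hat\pi(e)-\pi(e)|$. Coupling the two processes symbol by symbol shows that $\nu$ and $\nu^*$ are within total variation distance $nq(S+1)\kappa\le\theta$.

\emph{Using a refutation.} A refutation $E$ satisfies $D(E)-\nu^*(E)\ge\eps/2-\theta\ge7n\theta$. Let $H_k$ be the distribution that draws a prefix $x$ from $\nu^*_{\le k}$ and then a suffix from $N_{a_k(x)}$. Thus $H_0=D$ and $H_n=\nu^*$.

For a state $a$ of layer $k-1$, the first symbol $c$ under $N_a$ has the emission law of $\nu^*$, and the remaining symbols have law $N_{(a,c)}$. So $H_{k-1}$ draws $x$ from $\nu^*_{\le k}$ and then a suffix from $N_{e_k(x)}$. It follows that
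\[
H_{k-1}(E)-H_k(E)=\E_{x\sim\nu^*_{\le k}}\,g_k(x),\qquad g_k(x)=\ip{N_{e_k(x)}-N_{a_k(x)}}{\one_E(x,\cdot)}\le1 .
\]
For some $k$ this mean is at least $7\theta$, and then $g_k>4\theta$ with probability at least $3\theta$ under $\nu^*$. Removing the pairs that are not heavy and passing to $\nu$ each cost at most $\theta$. With probability at least $\theta$ under $\nu$, therefore, $e_k(x)$ is heavy and $g_k(x)>4\theta$.

Sample strings from $\nu$. For each of their prefixes with a heavy pair, estimate $g_k(x)$ to within $\theta$ by rejection sampling from $D$. We find a prefix with estimate at least $3\theta$, and so with $g_k(x)\ge2\theta$. Append $\one_E(x,\cdot)$ to $W_k$ and rebuild the model from fresh examples. Evaluating this new test takes one membership test for $E$.

\emph{Counting refutations.} Fix $k$ and let $v_1,v_2,\dots$ be the tests appended to $W_k$. Let $\Delta_t\in\mathcal N_k$ be the difference $N_e-N_a$ for which $v_t$ was selected. Then $\|\Delta_t\|_1\le2$ and $\ip{\Delta_t}{v_t}\ge2\theta$, while~\eqref{eq:merge} gives $|\ip{\Delta_t}{v_i}|\le\theta$ for $i<t$. Hence
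\[
\|\Delta_i-\Delta_t\|_1\ge\ip{\Delta_i-\Delta_t}{v_i}\ge\theta\qquad(i<t).
\]
The space $\mathcal N_k$ depends only on $D$ and stays the same when the model is rebuilt. So $|W_k|\le(1+4/\theta)^r$, and there are at most $n(1+4/\theta)^r$ refutations. All sample sizes are polynomial in $q$ and $(n/\eps)^r$.\qed

\subsection{Proposition~\ref{prop:tree}}\label{app:tree}

Arrange the coordinates in a binary tree of intervals of height $\lceil\log_2n\rceil$. Let $D_I$ be the marginal of $D$ on a node $I$, and put
\begin{gather*}
\tau=1/\lceil8n/\eps\rceil,\qquad\sigma=\tau/3,\qquad\eps_I=(8|I|-7)\tau,\qquad R=r\tau^{-1/(\alpha-1)},\\
J_2=\lceil6R/\tau\rceil,\qquad J_1=\lceil12J_2/\sigma\rceil,\qquad\ell=\lceil2\log_2(12J_1/\sigma)\rceil,\qquad N=\ell/\tau .
\end{gather*}
Each node holds a model $\nu_I$ of $D_I$ and accepts $(\sigma,\eps_I)$-refutations. The root accepts every $(\eps/(27n),\eps)$-refutation, because $\sigma\ge\eps/(27n)$ and $\eps_I\le\eps$. A leaf holds the true marginal, which it samples from examples. It cannot be refuted, since its $\eps_I$ equals $\tau>\sigma$.

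Fix an internal node $I$ and use the subscripts $1$ and $2$ for its children, so that $\eps_I=\eps_1+\eps_2+7\tau$. The R\'enyi divergence of $D_I$ from $D_1\times D_2$ is at most $\ln r$, because it is obtained from a cut of $D$ by discarding coordinates. As in Lemma~\ref{lem:rank}(ii), every set $A$ then satisfies
\begin{equation}\label{eq:dense}
D_I(A)\le\tau+R\,(D_1\times D_2)(A).
\end{equation}

\emph{Reweighting.} The node works in epochs of $N$ refutations, during which $\mu=\nu_1\times\nu_2$ is fixed. Let $c(z)$ count the refutations of the current epoch that contain $z$. The model is
\[
\nu_I(z)=2^{\min(c(z),\ell)}\mu(z)/Z,
\]
where $Z\in[1,2^\ell]$ normalizes. A refutation $E$ at most doubles the weights on $E$ and has $\nu_I(E)\le\sigma$, so it multiplies $Z$ by at most $1+\sigma$. At the end of the epoch $Z\le e^{\sigma N}=e^{\ell/3}\le2^{\ell/2}$. Moreover $\E_{D_I}c>N\eps_I$ and $c\le\ell+N\one[c\ge\ell]$. The set $E^*=\{c\ge\ell\}$ therefore satisfies
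\begin{equation}\label{eq:star}
\mu(E^*)\le2^{-\ell/2}\le\frac\sigma{12J_1},\qquad D_I(E^*)\ge\eps_I-\tau .
\end{equation}

\emph{Refuting a child.} Draw $y_1,\dots,y_{J_1}$ from $\nu_2$ and $x_1,\dots,x_{J_2}$ from $D_1$, all independently. Define
\begin{align*}
U_1&=\{x:(x,y_j)\in E^*\text{ for some }j\},\\
U_2&=\{y:(x_j,y)\in E^*\text{ for some }j\text{ with }x_j\notin U_1\},\\
A&=\{(x,y)\in E^*:x\notin U_1,\ y\notin U_2\}.
\end{align*}
Let $p(x)=\nu_2\{y:(x,y)\in E^*\}$ and, given $U_1$, let $p'(y)=D_1\{x\notin U_1:(x,y)\in E^*\}$. Since $p(1-p)^J\le1/J$ on $[0,1]$, the expectations over these draws satisfy
\begin{align*}
\E\,\nu_1(U_1)&\le J_1\,\mu(E^*)\le\sigma/12,\\
\E\,\nu_2(U_2)&\le J_2\,\E_{x\sim D_1}\bigl[p(x)(1-p(x))^{J_1}\bigr]\le J_2/J_1\le\sigma/12,\\
\E\,(D_1\times D_2)(A)&=\E\,\E_{y\sim D_2}\bigl[p'(y)(1-p'(y))^{J_2}\bigr]\le1/J_2\le\tau/(6R).
\end{align*}
By Markov's inequality, with probability at least $1/2$ both $\nu_i(U_i)\le\sigma/2$ and $(D_1\times D_2)(A)\le\tau/R$. In that case~\eqref{eq:dense} gives $D_I(A)\le2\tau$, and~\eqref{eq:star} gives
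\[
D_1(U_1)+D_2(U_2)\ge\eps_I-3\tau=\eps_1+\eps_2+4\tau .
\]
Thus some $i$ has $\nu_i(U_i)\le\sigma/2$ and $D_i(U_i)\ge\eps_i+2\tau$.

Estimate the four probabilities $\nu_i(U_i)$ and $D_i(U_i)$ to within $\sigma/4$. Accept $i$ if its first estimate is at most $3\sigma/4$ and its second is at least $\eps_i+\tau$, and otherwise repeat the draws. Each attempt leads to acceptance with probability at least $1/2$, and an accepted $U_i$ is a $(\sigma,\eps_i)$-refutation. Pass it to child $i$ and begin a new epoch with $c=0$.

\emph{Counting and cost.} Every completed epoch refutes a child. If the children can receive at most $M_1$ and $M_2$ refutations, the node receives fewer than $N(M_1+M_2+1)$. By induction the root receives fewer than $(2N)^{\lceil\log_2n\rceil}$.

A membership test for $U_i$ makes at most $NJ_1$ tests for sets received by the parent. Rejection sampling from $\nu_I$ takes at most $2^\ell$ trials in expectation, each with one sample from either child and at most $N$ tests. The numbers $N$, $J_1$ and $2^\ell$ are $\poly(nr/\eps)$, and the tree has logarithmic height. Each operation thus costs $(nr/\eps)^{O(\log n)}\poly(\log b)$.

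\emph{Information and resampling.} Fix a cut and let $\nu$ be the model at the root. At most $\lceil\log_2n\rceil$ nodes are split by the cut. Let $\nu^\circ$ be the product of the models at the maximal nodes that are not split. The two sides of the cut are independent under $\nu^\circ$.

Each split node contributes a factor in $[2^{-\ell},2^\ell]$ to $\nu/\nu^\circ$. This ratio therefore lies in $[1/\Gamma,\Gamma]$ with $\Gamma=2^{\ell\lceil\log_2n\rceil}$, and so do the ratios of the marginals. Hence $K_k\le\Gamma^3$ for $\nu$, and $I_2(\nu)\le3\ln\Gamma$.

To resample given a prefix, draw a suffix from $\nu^\circ_{>k}$ and accept it with probability $\prod2^{\min(c,\ell)-\ell}$, where the product runs over the split nodes. This samples the conditional law exactly, and the acceptance probability is at least $1/\Gamma$. Since $\Gamma=(nr/\eps)^{O(\log n)}$, all the claimed bounds hold.\qed

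\end{document}
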